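# A SHORT CONVERGENCE PROOF FOR AN ITERATIVE ALGORITHM FOR GENERALIZED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

*Yao, Postolache and Yao proved that, under conditions on its parameters, a two-step projection algorithm converges strongly to a common solution of two generalized variational inequalities in a Hilbert space. There a common solution is assumed to exist, the operators are inverse strongly ψ-monotone, and ψ is strongly monotone and onto. We give a short, self-contained proof, based on one projection inequality and one weak compactness argument. The proof also removes or relaxes several of the original hypotheses.*

**Keywords:** generalized variational inequality, viscosity approximation, inverse strongly monotone operator, strong convergence.

**MSC2010:** 47J20, 47J25, 49J40.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $\mathcal C$ is a nonempty closed convex subset of $\mathcal H$. Given $\mathcal A\colon\mathcal C\to\mathcal H$ and $\psi\colon\mathcal C\to\mathcal C$, we write $GVI(\mathcal A,\psi,\mathcal C)$ for the set of all $x\in\mathcal C$ satisfying the generalized variational inequality

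$$\langle\mathcal Ax,\psi(y)-\psi(x)\rangle\ge0,\quad\forall y\in\mathcal C.\tag{1}$$

Problems of this kind go back to Noor [10]. When $\psi$ is the identity $\mathcal I$, (1) is the variational inequality of Stampacchia [12], and we write $VI(\mathcal A,\mathcal C)$ for its solution set.

To make a projection method converge strongly, one often mixes in a fixed anchor (Halpern [3]) or a contraction $f$ (Moudafi [9]), with weights $\lambda_n\to0$. A typical scheme is

$$x_{n+1}=\lambda_nf(x_n)+(1-\lambda_n)\,\mathrm{proj}_{\mathcal C}[x_n-\varsigma_n\mathcal Ax_n],\quad n\ge0;$$

see [5, 7]. Yao, Postolache and Yao [15] proposed a scheme with two projections and two viscosity terms, Algorithm 3.1 below, for finding

$$\tilde x\in\Omega:=GVI(\mathcal A,\psi,\mathcal C)\cap GVI(\mathcal B,\psi,\mathcal C).\tag{2}$$

Their main result, restated here as Corollary 3.1, asserts its strong convergence.

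The proof in [15] is the only one we know of. It first bounds the iterates, and then distinguishes two cases according to whether the error is eventually decreasing. It shows in turn that five residuals vanish, identifies weak limits through a maximal $\psi$-monotone operator, and ends with the lemmas of Xu [14] and Maingé [6]. Such arguments can be shortened with the lemmas on real sequences of Saejung and Yotkaew [11] or He and Yang [4]; see also [2, Lemma 3.1]. On that route one still bounds the iterates first, and the case analysis moves into the proof of the lemma.

In this paper we show directly that, for each $\varepsilon>0$, the squared error minus $\varepsilon$ satisfies a contractive recursion at *every* sufficiently late step. If this failed infinitely often, a single inequality would give boundedness, vanishing residuals and a contradiction along the failing indices. We therefore need no preliminary bound on the iterates, no division into cases, no maximal monotonicity and no lemma on real sequences.

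Several ingredients are known. The substitution $w=\psi(x)$ is used, for instance, in [1, Theorem 2.1]. Lemma 2.1 is Minty's lemma [8]. The estimate behind Lemma 2.2 is standard for inverse strongly monotone operators, and is also called partially relaxed monotonicity; see [13, 16]. Examining only the indices at which descent fails is the idea of [4, 6, 11]. Keeping the negative residual in the error term is a familiar device for Halpern-type methods, and our closing product estimate is the usual one behind Xu's lemma. Our contribution is the way these are combined, through (13) and (14) below.

## 2. Notation and Lemmas

**Definition 2.1.** *Let $\delta,\alpha>0$ and $\psi\colon\mathcal C\to\mathcal C$. We call $T\colon\mathcal C\to\mathcal H$*

- *$\delta$-strongly monotone if $\langle Tx-Ty,x-y\rangle\ge\delta\|x-y\|^2$ for all $x,y\in\mathcal C$;*
- *$\alpha$-inverse strongly $\psi$-monotone if $\langle Tx-Ty,\psi(x)-\psi(y)\rangle\ge\alpha\|Tx-Ty\|^2$ for all $x,y\in\mathcal C$;*
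- *$\alpha$-inverse strongly monotone if the preceding condition holds with $\psi=\mathcal I$.*

An $\alpha$-inverse strongly monotone operator is monotone and $(1/\alpha)$-Lipschitz. The metric projection $y=\mathrm{proj}_{\mathcal C}[x]$ is the unique point of $\mathcal C$ with

$$\langle y-x,y-q\rangle\le0,\quad\forall q\in\mathcal C.\tag{3}$$

Every bounded sequence in $\mathcal C$ has a subsequence converging weakly to a point of $\mathcal C$.

In both lemmas, $T\colon\mathcal C\to\mathcal H$ is $\alpha$-inverse strongly monotone.

**Lemma 2.1** ([8]). *A point $w\in\mathcal C$ belongs to $VI(T,\mathcal C)$ if and only if $\langle Tq,w-q\rangle\le0$ for all $q\in\mathcal C$.*

*Proof.* If $w\in VI(T,\mathcal C)$, then $\langle Tq,q-w\rangle\ge\langle Tw,q-w\rangle\ge0$. Conversely, for $y\in\mathcal C$ and $\theta\in(0,1]$, the choice $q=w+\theta(y-w)$ gives $\langle Tq,y-w\rangle\ge0$. Let $\theta\to0$. □

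**Lemma 2.2.** *Let $w\in\mathcal C$, $e\in\mathcal H$, $s\ge0$ and $y=\mathrm{proj}_{\mathcal C}[w-sTw+e]$. Then, for all $q\in\mathcal C$,*

$$\|y-q\|^2+\Big(1-\frac{s}{2\alpha}\Big)\|y-w\|^2+2s\langle Tq,y-q\rangle\le\|w-q\|^2+2\langle e,y-q\rangle.\tag{4}$$

*Proof.* By (3), $2\langle y-w,y-q\rangle+2s\langle Tw,y-q\rangle\le2\langle e,y-q\rangle$. The first term equals $\|y-w\|^2+\|y-q\|^2-\|w-q\|^2$. For the second, use

$$\langle Tw-Tq,y-q\rangle\ge\alpha\|Tw-Tq\|^2-\|Tw-Tq\|\,\|y-w\|\ge-\frac{\|y-w\|^2}{4\alpha}.\qquad\square$$

## 3. Main results

The following assumptions hold throughout this section. The map $\psi\colon\mathcal C\to\mathcal C$ is $\delta$-strongly monotone and onto. The operators $\mathcal A,\mathcal B\colon\mathcal C\to\mathcal H$ are $\alpha$- and $\beta$-inverse strongly $\psi$-monotone, respectively, and the set $\Omega$ in (2) is nonempty. The maps $f,g\colon\mathcal C\to\mathcal H$ have Lipschitz constants $L_1,L_2$, and $\nu,\mu>0$ satisfy

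$$c:=2-\frac{\nu L_1+\mu L_2}{\delta}>0.\tag{5}$$

Strong monotonicity gives $\|\psi(x)-\psi(y)\|\ge\delta\|x-y\|$. Hence $\psi$ is a bijection of $\mathcal C$ with a $(1/\delta)$-Lipschitz inverse. Put

$$A=\mathcal A\circ\psi^{-1},\quad B=\mathcal B\circ\psi^{-1},\quad F=\nu f\circ\psi^{-1},\quad G=\mu g\circ\psi^{-1},\quad M=F+G-2\mathcal I.$$

Then $A$ and $B$ are $\alpha$- and $\beta$-inverse strongly monotone, and

$$S:=\psi(\Omega)=VI(A,\mathcal C)\cap VI(B,\mathcal C).$$

The maps $F$ and $G$ are Lipschitz, with constants adding up to $2-c$. Therefore

$$\langle Mw-Mq,w-q\rangle\le-c\|w-q\|^2,\quad\forall w,q\in\mathcal C.\tag{6}$$

The limit of the algorithm will be the point $\tilde x\in\Omega$ for which

$$\langle\nu f(\tilde x)+\mu g(\tilde x)-2\psi(\tilde x),\psi(x)-\psi(\tilde x)\rangle\le0,\quad\forall x\in\Omega.\tag{7}$$

With $z=\psi(\tilde x)$, this says that $\langle Mz,w-z\rangle\le0$ for all $w\in S$.

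**Remark 3.1.** Exactly one $\tilde x\in\Omega$ satisfies (7). Indeed, $S$ is closed and convex by Lemma 2.1. By (3) applied to $S$, condition (7) means that $z$ is a fixed point of $\mathrm{proj}_S\circ\frac12(F+G)$, which is a contraction of $S$ with constant $1-c/2$.

**Algorithm 3.1** ([15]). *Choose $x_0\in\mathcal C$ and sequences $\{\lambda_n\},\{\sigma_n\}\subset[0,1]$ and $\{\varsigma_n\},\{\gamma_n\}\subset(0,\infty)$. For $n\ge0$, define*

$$\begin{cases}\psi(u_n)=\mathrm{proj}_{\mathcal C}[\lambda_n\nu f(x_n)+(1-\lambda_n)(\psi(x_n)-\varsigma_n\mathcal Ax_n)],\\ v_n=\mathrm{proj}_{\mathcal C}[\lambda_n\mu g(x_n)+(1-\lambda_n)(\psi(u_n)-\gamma_n\mathcal Bu_n)],\\ \psi(x_{n+1})=\sigma_n\psi(x_n)+(1-\sigma_n)v_n.\end{cases}\tag{8}$$

**Theorem 3.1.** *In addition to the assumptions of this section, suppose that*

(i) $\lambda_n\to0$ *and* $\sum_n(1-\sigma_n)\lambda_n=\infty$;

(ii) $0<\liminf_n\varsigma_n\le\limsup_n\varsigma_n<2\alpha$;

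(iii) $0<\liminf_n\gamma_n\le\limsup_n\gamma_n<2\beta$.

*Then the iterates $x_n$ of (8) converge strongly to the solution $\tilde x\in\Omega$ of (7).*

*Proof.* Set $z=\psi(\tilde x)$, $w_n=\psi(x_n)$, $p_n=\psi(u_n)$, $s_n=(1-\lambda_n)\varsigma_n$ and $t_n=(1-\lambda_n)\gamma_n$. The first two lines of (8) become

$$\begin{aligned}p_n&=\mathrm{proj}_{\mathcal C}[w_n-s_nAw_n+\lambda_n(Fw_n-w_n)],\\ v_n&=\mathrm{proj}_{\mathcal C}[p_n-t_nBp_n+\lambda_n(Gw_n-p_n)].\end{aligned}$$

By (i)–(iii), after discarding finitely many indices, the numbers $s_n$, $t_n$, $1-\frac{s_n}{2\alpha}$ and $1-\frac{t_n}{2\beta}$ have a common lower bound $\kappa>0$. Lemma 2.2 gives, for all $q\in\mathcal C$,

$$\|p_n-q\|^2+\kappa\|p_n-w_n\|^2+2s_n\langle Aq,p_n-q\rangle\le\|w_n-q\|^2+2\lambda_n\langle Fw_n-w_n,p_n-q\rangle,\tag{9}$$

$$\|v_n-q\|^2+\kappa\|v_n-p_n\|^2+2t_n\langle Bq,v_n-q\rangle\le\|p_n-q\|^2+2\lambda_n\langle Gw_n-p_n,v_n-q\rangle.\tag{10}$$

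Write $d_n=\|w_n-z\|$ and $r_n=\max\{\|p_n-w_n\|,\|v_n-p_n\|\}$. For $q=z\in S$, the terms containing $A$ and $B$ are nonnegative. Adding (9) and (10) thus yields

$$\|v_n-z\|^2+\kappa r_n^2\le d_n^2+2\lambda_nE_n,\tag{11}$$

where

$$\begin{aligned}E_n&:=\langle Fw_n-w_n,p_n-z\rangle+\langle Gw_n-p_n,v_n-z\rangle\\ &=\langle Mw_n,w_n-z\rangle+\langle Fw_n-w_n,p_n-w_n\rangle\\ &\qquad+\langle Gw_n-w_n,v_n-w_n\rangle+\langle w_n-p_n,v_n-z\rangle\\ &\le\langle Mz,w_n-z\rangle-cd_n^2+Kr_n(1+d_n+r_n)\end{aligned}\tag{12}$$

with $K$ independent of $n$. The last line uses (6), the bound $\|v_n-w_n\|\le2r_n$, and the Lipschitz continuity of $F$ and $G$, by which $\|Fw_n-w_n\|$ and $\|Gw_n-w_n\|$ are at most a constant multiple of $1+d_n$.

Fix $\varepsilon>0$. We claim that, for all sufficiently large $n$,

$$\|v_n-z\|^2-\varepsilon\le(1-c\lambda_n)(d_n^2-\varepsilon).\tag{13}$$

Suppose that (13) fails for infinitely many $n$, and consider only these indices. By (11) and (12),

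$$\kappa r_n^2+c\lambda_n(\varepsilon+d_n^2)<2\lambda_n\langle Mz,w_n-z\rangle+2\lambda_nKr_n(1+d_n+r_n).$$

Young's inequality gives $2Kr_n(1+d_n+r_n)\le\frac c2(\varepsilon+d_n^2)+K'r_n^2$, where $K'=2K+2K^2(1+1/\varepsilon)/c$. So, once $n$ is large enough that $K'\lambda_n\le\kappa/2$,

$$\kappa r_n^2+c\lambda_n(\varepsilon+d_n^2)<4\lambda_n\langle Mz,w_n-z\rangle.\tag{14}$$

The right side is at most $4\lambda_n\|Mz\|d_n$. Hence $\lambda_n>0$, $d_n\le4\|Mz\|/c$ and $r_n\to0$. Along a subsequence, the bounded sequences $w_n$, $p_n$ and $v_n$ therefore converge weakly to the same point $\bar w\in\mathcal C$.

Fix $q\in\mathcal C$ and pass to the limit along this subsequence in (9) and (10). The last term of each tends to zero, and so do $\|w_n-q\|^2-\|p_n-q\|^2$ and $\|p_n-q\|^2-\|v_n-q\|^2$. Since $s_n,t_n\ge\kappa$, we obtain

$$\langle Aq,\bar w-q\rangle\le0\quad\text{and}\quad\langle Bq,\bar w-q\rangle\le0.$$

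Thus $\bar w\in S$ by Lemma 2.1. But dividing (14) by $\lambda_n$ and passing to the limit gives $4\langle Mz,\bar w-z\rangle\ge c\varepsilon>0$, contrary to (7). This proves the claim.

By convexity, $d_{n+1}^2\le\sigma_nd_n^2+(1-\sigma_n)\|v_n-z\|^2$. With (13), this gives, for all large $n$,

$$d_{n+1}^2-\varepsilon\le\big(1-c(1-\sigma_n)\lambda_n\big)(d_n^2-\varepsilon).$$

By (i), the factors eventually lie in $[0,1]$, and their product from that point on is zero. Hence $\limsup_nd_n^2\le\varepsilon$. As $\varepsilon$ was arbitrary, $\|x_n-\tilde x\|\le d_n/\delta\to0$. □

We now recover the main theorem of [15], where our constant $\alpha$ is called $\lambda$. Let $\Gamma$ be the set of all $\tilde x\in\Omega$ such that, for every $x\in\Omega$,

$$\langle\nu f(\tilde x)-\psi(\tilde x),\psi(x)-\psi(\tilde x)\rangle\le0\quad\text{and}\quad\langle\mu g(\tilde x)-\psi(\tilde x),\psi(x)-\psi(\tilde x)\rangle\le0.\tag{15}$$

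**Corollary 3.1** ([15, Theorem 3.1]). *Let $\psi,\mathcal A,\mathcal B,f,g$ be as above, with $\psi$ weakly continuous, $\max\{\nu L_1,\mu L_2\}<\delta$ and $\Gamma\ne\emptyset$. Suppose that (ii) and (iii) hold and that*

$$\lambda_n\to0,\qquad\sum_n\lambda_n=\infty,\qquad0<\liminf_n\sigma_n\le\limsup_n\sigma_n<1.$$

*Then $\Gamma$ consists of one point, and the iterates $x_n$ of (8) converge strongly to it.*

*Proof.* The hypotheses imply (5) and (i). Adding the two inequalities in (15) shows that every point of $\Gamma$ solves (7). By Theorem 3.1, every such point is the strong limit of $\{x_n\}$. □

**Remark 3.2.** Take $\mathcal H=\mathcal C=\mathbb R$, $\psi=\mathcal I$, $\mathcal A=\mathcal B=0$ and $\delta=\nu=\mu=1$, and assume (i)–(iii).

(a) If $f\equiv0$ and $g\equiv2$, then $\Gamma=\emptyset$, so Corollary 3.1 does not apply. Theorem 3.1 gives $x_n\to1$.

(b) If $f(x)=g(x)=x+1$ and $L_1=L_2=1$, then $c=0$ and $x_{n+1}=x_n+(1-\sigma_n)\lambda_n(2-\lambda_n)\to\infty$. So the inequality in (5) has to be strict.

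The choice $\psi=\mathcal I$, $\delta=1$ in Theorem 3.1 and Remark 3.1 covers classical variational inequalities.

**Corollary 3.2.** *Let $\mathcal A,\mathcal B$ be $\alpha$- and $\beta$-inverse strongly monotone, with $\Omega=VI(\mathcal A,\mathcal C)\cap VI(\mathcal B,\mathcal C)\ne\emptyset$. If $\nu L_1+\mu L_2<2$ and (i)–(iii) hold, then the iterates $x_n$ of (8) with $\psi=\mathcal I$ converge strongly to the unique fixed point of $\mathrm{proj}_\Omega\circ\frac12(\nu f+\mu g)$.*

## 4. Conclusions

The convergence theorem of [15] follows from the projection inequality (4). Applied at the solution, it gives descent, and applied at an arbitrary point of $\mathcal C$, it identifies weak limits. The argument does not use the weak continuity of $\psi$, the condition $\liminf_n\sigma_n>0$, or the assumption $\Gamma\ne\emptyset$. Without the last of these, the limit is the point of $\Omega$ selected by the average of the two viscosity terms. The argument also relaxes $\max\{\nu L_1,\mu L_2\}<\delta$ to $\nu L_1+\mu L_2<2\delta$. It does rely on the inverse strong $\psi$-monotonicity of $\mathcal A$ and $\mathcal B$, and we do not address the question, raised in [15], of weakening that assumption.
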